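# Sharp limits on prediction and variable selection by graph-constrained regularization with independent Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network information is often brought into a sparse regression by adding a Laplacian penalty to the Lasso, as in the graph-constrained estimate (Grace) of Li and Li (2010). We determine the largest factor by which this can reduce the required sample size when the $p$ covariates are independent Gaussian and $q=p^{o(1)}$ of them are relevant. We consider two tasks. The first is prediction on connected graphs with degrees $p^{o(1)}$, for sample sizes $p^{o(1)}$ and bounded signal-to-noise ratio, up to errors negligible relative to the variance of the response. The second is sign recovery, measured against the threshold $2q\log p$ of the Lasso for strong signals. For both tasks and all coefficient vectors, the factor is at most $1$ on regular graphs, $2$ on unweighted forests and $(2^{4/3}/9+o(1))\,q^{1/3}$ on arbitrary unweighted graphs. Examples show that these constants are sharp. For perfectly smooth coefficients and no noise, we also find the best probability of sign recovery exactly in finite samples.

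## 1. Introduction

The sample size needed by the Lasso [Tibshirani (1996)] is well understood. Zhao and Yu (2006) related its sign consistency to an irrepresentable condition. Wainwright (2009) showed that, with independent Gaussian covariates and strong signals, sign recovery has a sharp threshold at $n=2q\log(p-q)$. Bayati and Montanari (2012) described its risk by a fixed-point equation when $n$ is proportional to $p$.

Several procedures add a quadratic penalty to reflect structure among the covariates. The elastic net [Zou and Hastie (2005)] adds a ridge term. Its selection properties were studied by Jia and Yu (2010) and Ke and Wang (2022). Li and Li (2008, 2010) used the normalized Laplacian of a known graph. For the resulting estimate, Grace, they proved a risk bound and sign consistency under a graph-constrained irrepresentable condition, and they proposed a sign-adjusted version, aGrace. Slawski, zu Castell and Tutz (2010) and Hebiri and van de Geer (2011) treated general quadratic penalties, and Huang et al. (2011) combined the Laplacian with a concave penalty. These analyses do not say how much a graph can save.

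The closest negative results are those of Oymak et al. (2015) and Mu et al. (2014). They showed that, for exact noiseless reconstruction, a combination of norms does no better in order than its best member. Their bounds do not compare the combination with the $L_1$ norm in particular, and they concern neither prediction nor signs.

In this paper we show that the saving is controlled by an effective size of vertex sets. For a connected component with degrees $d_v$, this size is $(\sum\sqrt{d_v})^2/\sum d_v$. It yields lower bounds for every coefficient vector, and an extremal problem for degree sequences then gives the three constants in the abstract. In particular, under the conditions stated there, the best-tuned Grace on a connected regular graph predicts no better than the best-tuned Lasso, however smooth the coefficients are.

Section 2 defines the effective size and bounds it. Section 3 gives the results on prediction and model selection. Section 4 constructs graphs that attain the bounds, and Section 5 discusses the scope of the results. Proofs are in the Supplementary Material at the end.

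## 2. Regression on a graph and the effective number of variables

Consider the model
$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$
where the $n\times p$ matrix $X$ has independent $N(0,1)$ entries and is independent of $\varepsilon$. Let $S$ be the support of $\beta$ and $q=|S|\ge1$. We write $\|\cdot\|$ for the Euclidean norm. The prediction error of an estimate $\hat\beta$ on a new observation is $\sigma^2+\|\hat\beta-\beta\|^2$.

### 2.1. Graph-constrained regularization

Let $G$ be a nonrandom graph on $\{1,\dots,p\}$ with symmetric weights $w(u,v)\ge0$ and degrees $d_v=\sum_uw(u,v)$. It may be chosen with knowledge of $\beta$. Put $h_v=\sqrt{d_v}$, or $h_v=1$ if $d_v=0$. The normalized Laplacian $L$ is defined by
$$b^TLb=\sum_{u\sim v}w(u,v)\Big(\frac{b_u}{h_u}-\frac{b_v}{h_v}\Big)^2 .$$
Its eigenvalues lie in $[0,2]$, and its off-diagonal entries are nonpositive.

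We call $G$ *simple* if it has unit weights and no loops, and *regular* if all degrees are equal. An unnormalized Laplacian is a multiple of the normalized Laplacian of a regular graph, obtained by equalizing the degrees with loops. The regular case therefore includes the Smooth-Lasso of Hebiri and van de Geer (2011).

A *Grace solution* is any minimizer $\hat\beta$ of
$$\tfrac12\|y-Xb\|^2+\lambda\|b\|_1+\tfrac\mu2\,b^TLb \tag{2.1}$$
for some $\lambda>0$ and $0\le\mu<\infty$. Lasso solutions are those with $\mu=0$. With $r=y-X\hat\beta$, the optimality condition is
$$X^Tr=\lambda z+\mu L\hat\beta,\qquad z\in\partial\|\hat\beta\|_1. \tag{2.2}$$
Taking the inner product with $\hat\beta$ shows that $r\ne0$ unless $y=0$.

The aGrace replaces $L$ by $L^*$, in which each off-diagonal entry $L_{uv}$ is multiplied by $\operatorname{sign}(\tilde\beta_u\tilde\beta_v)$ for a pilot estimate $\tilde\beta$.

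### 2.2. The effective size of a set

Call a nonzero $g\in\mathbb R^A$ *admissible* for a vertex set $A$ if $g\ge0$ and $L_{AA}g\ge0$ elementwise. The restriction $h_A$ is always admissible. Define
$$q_G(A)=\max_{g\text{ admissible}}\frac{\|g\|_1^2}{\|g\|^2},\qquad 
\Gamma=\max_{A\neq\emptyset}\frac{\min(|A|,q)}{q_G(A)},$$
with $q_G(\emptyset)=0$. For nonempty $A$ we have $1\le q_G(A)\le|A|$, and $q_G(S)\ge q/\Gamma$.

These quantities enter through a discrete form of the inequality of Kato (1972).

**Lemma 2.1.** *Let $b$ have support $A$ and let $g$ be admissible for $A$. Put $\tilde g_v=g_v\operatorname{sign}(b_v)$ on $A$ and $\tilde g_v=0$ elsewhere. Then $\tilde g^TLb\ge0$. The same holds for $L^*$, whatever the pilot estimate.*

Indeed, each term $\tilde g_uL_{uv}b_v$ or $\tilde g_uL^*_{uv}b_v$ is at least $g_uL_{uv}|b_v|$, and these lower bounds sum to $|b_A|^TL_{AA}g\ge0$.

Testing an optimality condition against one direction is also the method of Mu et al. (2014) and Oymak et al. (2015), who use the signal as the direction. Here the direction is determined by the graph and the signs.

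**Theorem 2.2.** *Let $c_*=2^{4/3}/9$.*

(a) *If $A$ is a union of connected components $A_1,\dots,A_K$ of $G$, then*
$$q_G(A)=\sum_{k=1}^K\frac{\|h_{A_k}\|_1^2}{\|h_{A_k}\|^2}.$$

(b) *If $G$ is regular, then $q_G(A)=|A|$ for all $A$, and $\Gamma=1$.*

(c) *If $G$ is a simple forest, then $\Gamma\le2$. If $G$ is any simple graph, then $\Gamma\le c_*q^{1/3}+3q^{2/9}$.*

## 3. Prediction error and model selection for fixed and diverging $p$

In asymptotic statements $p\to\infty$, and $n$, $q$, $\beta$, $\sigma$ and $G$ may depend on $p$. We use the following conditions.

- **(A1)** $\log q=o(\log p)$.
- **(A2)** $\sigma^2+\|\beta\|^2=1$, $\sigma\ge\sigma_0$, $n\ge c_0\log p$ and $\log n=o(\log p)$, where $\sigma_0,c_0>0$ are constants.
- **(A3)** $G$ is connected and $\log\Delta=o(\log p)$, where $\Delta$ is the largest degree divided by the smallest weight of an edge between distinct vertices.

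The first equation in (A2) only fixes the scale of the response. Conditions (A2) and (A3) are used for prediction only.

### 3.1. Prediction error of the best-tuned Grace

For $\sigma>0$, let $b(\rho,\gamma)$ be the unique minimizer of
$$F^\circ(b)=\sqrt{\sigma^2+\|\beta-b\|^2}+\rho\|b\|_1+\gamma\,b^TLb.$$
Put $\rho_0=\sqrt{2\log p/n}$ and
$$R_G(n)=\inf_{\rho\ge\rho_0,\ \gamma\ge0}\|b(\rho,\gamma)-\beta\|^2 .$$
For the Lasso, put $M(t)=\sum_j\min(\beta_j^2,t^2)$ and $R_0(n)=M(\tau(n))$, where $\tau(n)$ is the positive root of
$$\frac{\sigma^2+M(\tau)}{\tau^2}=\frac{n}{2\log p}. \tag{3.1}$$
The left side decreases strictly from $\infty$ to $0$, so $R_0(n)$ is defined for every real $n>0$.

**Theorem 3.1.**

(a) *Under (A1)–(A3),*
$$\inf_{\rm Grace}\|\hat\beta-\beta\|^2-R_G(n)\overset{P}{\to}0,\qquad
\inf_{\rm Lasso}\|\hat\beta-\beta\|^2-R_0(n)\overset{P}{\to}0,$$
*where the infima run over all solutions for all tuning parameters.*

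(b) *For every graph, every $\beta$ and every $\sigma>0$,*
$$R_0(\Gamma n)\le R_G(n)\le R_0(n).$$

Thus, up to $o_P(1)$, Grace does no better than the Lasso with $\Gamma$ times as many observations. This remains true if the tuning parameters are chosen after seeing both the data and $\beta$. On a connected regular graph the two procedures have the same best error. The comparison is informative when these errors do not tend to zero.

### 3.2. Model selection when $n$ and $p$ are fixed

Let $\pi(\lambda,\mu)$ be the probability that some minimizer of (2.1) satisfies $\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta)$. Define
$$\Psi(\nu,\kappa)=E\Big[\big\{2\Phi(\chi_\nu/\sqrt\kappa)-1\big\}^{p-q}\Big],$$
where $\Phi$ is the standard normal distribution function and $\chi^2_\nu$ is chi-squared with $\nu$ degrees of freedom.

We call $\beta$ *perfectly smooth* if $L\beta=0$. In that case $S$ is a union of components $A_1,\dots,A_K$, and $\beta$ is proportional to $h$ on each of them.

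**Theorem 3.2.**

(a) *For every graph, every $\beta\neq0$, every $\sigma\ge0$ and all $(\lambda,\mu)$,*
$$\pi(\lambda,\mu)\le\Psi(n,q_G(S)).$$

(b) *If $\beta$ is perfectly smooth and $n\ge K$, then*
$$\sup_{\lambda,\mu}\pi(\lambda,\mu)\le\Psi(n-K+1,q_G(S)),$$
*with equality when $\sigma=0$.*

The Lasso corresponds to the graph with no edges, for which $K=q_G(S)=q$. Its best noiseless success probability is therefore $\Psi(n-q+1,q)$. A regular graph on which $\beta$ is perfectly smooth changes this to $\Psi(n-K+1,q)$. Such a graph is worth exactly $q-K$ observations, out of about $2q\log(p-q)$.

Part (a) also shows that $\pi\to0$ whenever $p-q\to\infty$ and $n\le(2-\delta)q_G(S)\log(p-q)$ for a fixed $\delta>0$. This needs no restriction on $q$ or $G$.

### 3.3. Model selection when $p$ diverges

The next theorem allows data-dependent tuning and covers aGrace. For perfectly smooth $\beta$, put
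$$\tau_*=\min_k\frac{\|\beta_{A_k}\|^2}{\|\beta_{A_k}\|_1},\qquad 
\kappa_*=q_G(S)+\frac{\sigma^2}{\tau_*^2}.$$

**Theorem 3.3.** *Assume (A1) and fix $\delta\in(0,1]$.*

(a) *Suppose that at most $p/2$ vertices lie in $S$ or are adjacent to it, and that $n\le(2-\delta)q_G(S)\log p$. With probability tending to one, no Grace or aGrace solution has the signs of $\beta$, for any tuning parameters and any pilot estimate.*

(b) *If $\beta$ is perfectly smooth and $n\ge(2+\delta)\kappa_*\log p$, there are nonrandom tuning parameters for which, with probability tending to one, the Grace solution is unique and has the signs of $\beta$.*

(c) *Suppose that $\beta$ is perfectly smooth, $q=o(\min_kq_G(A_k)\log p)$ and $n\le(2-\delta)\kappa_*\log p$. With probability tending to one, no Grace solution has the signs of $\beta$.*

By (a), a graph cannot bring the threshold below $2q\log p/\Gamma$. For perfectly smooth $\beta$ with $\sigma^2/\tau_*^2=o(q_G(S))$, parts (a) and (b) give the sharp threshold $2q_G(S)\log p$.

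For weak signals a graph has a second effect: $\tau_*$ replaces the smallest nonzero coefficient. The factor $\Gamma$ does not bound that effect.

## 4. Examples

### 4.1. Graphs that attain the bounds

Let $H(q,\ell)$ consist of a clique of $\ell$ hubs and $q-\ell$ leaves. Each leaf is joined to one hub, and the leaves are divided among the hubs as evenly as possible. We use two cases:

- the star, $\ell=1$, for which we set $\Gamma_q=2$;
- $\ell=\lceil(2q)^{2/3}\rceil$, for which we set $\Gamma_q=c_*q^{1/3}$.

**Proposition 4.1.** *In each case there are numbers $\kappa_q$ and $\kappa_q'$, both asymptotic to $q/\Gamma_q$ as $q\to\infty$, such that the following hold for every fixed large $q$ as $p\to\infty$.*

(a) *If $H(q,\ell)$ is a component of $G$, $\beta$ equals $h$ on it and zero elsewhere, and $\sigma=0$, then the threshold for sign recovery is $2\kappa_q\log p$ for Grace and $2q\log p$ for the Lasso.*

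(b) *There are a connected simple graph (a tree in the first case), a vector $\beta$ and a noise level satisfying (A1)–(A3), with $n=\lceil2\kappa_q'\log p\rceil$, such that*
$$R_G(n)\le\tfrac12R_0(2q\log p).$$
*The right side is a positive constant.*

The constants $2$ and $c_*$ are therefore sharp for both tasks.

### 4.2. Two familiar graphs

Let $G$ be a cycle, and let $\beta$ be constant on an unknown arc of length $q$, with $\|\beta\|^2=\sigma^2=1/2$. By (3.1), $R_0(n)=\|\beta\|^2$ for $n\le4q\log p$. Under (A1) and (A2), no Grace solution in this range improves on the zero estimate by more than $o_P(1)$.

Yet this graph is highly informative. For the $p$ normalized arc indicators $e$, the statistics $e^TX^Ty/n$ estimate $e^T\beta$ uniformly well as soon as $n/\log p\to\infty$. Choosing the largest then gives a consistent estimate.

Model 1 of Li and Li (2010) has four relevant stars with ten leaves each, perfectly smooth coefficients and $\sigma^2=20$. Here $q=44$, $q_G(S)\approx34.6$ and $\tau_*\approx0.96$. With independent covariates and $p\to\infty$, Theorem 3.3 gives $\kappa_*\approx56.3$ for Grace and $\kappa_*=94$ for the Lasso. Their simulations used correlated covariates and $p=2200$, so these figures do not describe those experiments.

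## 5. Discussion

In the regime studied here, the saving from a Laplacian penalty comes from unequal degrees. The $L_1$ penalty exerts a force of size $\lambda$ on each selected variable. Lemma 2.1 says that the Laplacian can redistribute this force but cannot reduce its $g$-weighted total. The force remains in the residual, where the irrelevant covariates pick it up.

The assumptions matter. If $G$ is a union of equal cliques and $\mu\to\infty$, Grace approaches the Lasso on the clique averages. This can predict much better than the ordinary Lasso, so connectedness cannot simply be dropped from Theorem 3.1. The selection results concern the signs of the estimate itself, and do not cover later thresholding or refitting.

We have not determined the best saving for correlated designs, or for prediction when $q$ is a power of $p$. Concave penalties and $L_1$ penalties on edge differences also fall outside the argument.

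## Supplementary Material: Proofs

### S.1. Proof of Theorem 2.2

Suppose that $A$ splits into sets with no edges between them, and that $g_k$ is admissible for the $k$th set. Every nonzero nonnegative combination of the $g_k$ is admissible for $A$. By Cauchy–Schwarz, the best ratio $\|g\|_1^2/\|g\|^2$ among these combinations is $\sum_k\|g_k\|_1^2/\|g_k\|^2$.

(a) On each component, $h^TLg=0$. Since $h>0$ and $Lg\ge0$, we get $Lg=0$, so $g$ is a multiple of $h$ there.

(b) The constant vector is admissible for every $A$.

(c) Consider a component of the subgraph induced on $A$, with $a$ vertices and induced degrees $d'_v\le d_v$. If $a=1$, its ratio is $1$. If $a\ge2$, then $g_v=\sqrt{d_v'}$ is admissible for it, because
$$(Lg)_v\ge\sqrt{d'_v}-d'_v/\sqrt{d_v}\ge0.$$
Its ratio is $s_1^2/s_2$, where $s_1=\sum\sqrt{d_v'}\ge a$ and $s_2=\sum d_v'$. For a tree, $s_2<2a$ and the ratio exceeds $a/2$. This proves the claim for forests.

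For the general case we first show that any simple graph with degree sum $s>0$ satisfies
$$\sum_v\sqrt{\deg v}\ge s^{3/4}. \tag{S.1}$$
This is a form of an inequality of Linial and Rozenman (2002). Summing over the $s$ ordered adjacent pairs, the arithmetic–geometric mean inequality and Jensen's inequality give
$$\sum_v\sqrt{\deg v}=\sum_{(u,v)}(\deg u)^{-1/2}\ge\sum_{(u,v)}(\deg u\deg v)^{-1/4}\ge s\Big(\frac1s\sum_{(u,v)}\deg u\deg v\Big)^{-1/4}.$$
The last sum is at most $s^2$, which proves (S.1).

Now let $D=a^{2/9}$. At most $s_1/\sqrt D$ vertices have $d_v'>D$, and the subgraph they induce has degree sum $s\ge s_2-2aD$. Every other vertex contributes at least $1$ to $s_1$. By (S.1) and the arithmetic–geometric mean inequality,
$$s_1(1+D^{-1/2})\ge a+\tfrac12s^{3/4}+\tfrac12s^{3/4}\ge3\big(as^{3/2}/4\big)^{1/3}.$$
Hence $s\le c_*a^{-2/3}s_1^2(1+3a^{-1/9})$. Since $s_1\ge a$ and $3c_*<1$,
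$$\frac{as_2}{s_1^2}\le2D+c_*a^{1/3}(1+3a^{-1/9})\le\varphi(a):=c_*a^{1/3}+3a^{2/9}.$$
As $\varphi$ is increasing, summing over components gives $q_G(A)\ge|A|/\varphi(|A|)$. As $\varphi(a)/a$ is decreasing, it follows that $\Gamma\le\varphi(q)$. ∎

### S.2. Two Gaussian lemmas

The first lemma is the comparison inequality of Gordon (1988), in the form given by Thrampoulidis, Oymak and Hassibi (2015).

**Lemma S.1.** *Let $W\in\mathbb R^{n\times\nu}$, $\zeta\in\mathbb R^n$ and $\xi\in\mathbb R^\nu$ have independent standard normal entries. For every compact set $\mathcal K\subset\mathbb R^\nu$, continuous function $\psi$ and real $x$,*
$$P\Big(\min_{w\in\mathcal K}\{\|Ww\|+\psi(w)\}<x\Big)\le2P\Big(\min_{w\in\mathcal K}\{\|\zeta\|\|w\|+\xi^Tw+\psi(w)\}\le x\Big).$$

**Lemma S.2.** *Let $W$ be a $p_1\times\nu$ standard Gaussian matrix, with $p/2\le p_1\le p$ and $\log\nu=o(\log p)$. Fix $\delta\in(0,1)$ and put $t=(1-\delta)\sqrt{2\log p}$. With probability tending to one, for every unit vector $v$, the distance from $Wv$ to $[-t,t]^{p_1}$ is at least $p^{\delta/3}$.*

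*Proof.* For fixed $v$, the number of entries of $Wv$ exceeding $t+1$ is binomial, with mean $p^{2\delta-\delta^2-o(1)}\ge p^\delta$. It is at least $p^\delta/2$ except with probability $\exp(-p^\delta/8)$. A $p^{-1/2}$-net of the sphere has at most $(3\sqrt p)^\nu=\exp(p^{o(1)})$ points, so a union bound applies. With probability tending to one, $\|W\|_{\rm op}\le3\sqrt p$. The distance is then at least $\sqrt{p^\delta/2}-3$ for all $v$. ∎

### S.3. Proof of Theorem 3.1

Write $N(b)=\sqrt{\sigma^2+\|\beta-b\|^2}$ and $J(b)=\rho\|b\|_1+\gamma b^TLb$. The minimizer $b^\circ=b(\rho,\gamma)$ is characterized by
$$\frac{\beta-b^\circ}{N(b^\circ)}=\rho z^\circ+2\gamma Lb^\circ,\qquad z^\circ\in\partial\|b^\circ\|_1. \tag{S.2}$$

**Part (b).** Let $\rho\ge\rho_0$. Put $u=\beta-b^\circ$ and $t=\rho N(b^\circ)/\sqrt\Gamma$, and let $A$ be the support of $b^\circ$. For admissible $g$, Lemma 2.1 and (S.2) give $\tilde g^Tu\ge\rho N(b^\circ)\|g\|_1$. By Cauchy–Schwarz,
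$$\|u_A\|^2\ge\Gamma t^2q_G(A)\ge t^2|A\cap S|.$$
Outside $A$ we have $u=\beta$, so $\|u\|^2\ge M(t)$. Consequently
$$t^2\ge\frac{2\log p}{\Gamma n}\{\sigma^2+M(t)\}.$$
This implies $t\ge\tau(\Gamma n)$, and hence $\|u\|^2\ge R_0(\Gamma n)$.

When $\gamma=0$, the same argument works with constant $g$ and with $1$ in place of $\Gamma$. Moreover, soft thresholding of $\beta$ at $\tau(n)$ satisfies (S.2) for $(\rho_0,0)$. The infimum restricted to $\gamma=0$ is therefore exactly $R_0(n)$.

**Part (a).** Put $c_1=\sigma_0^2/23$ and $m=\lceil q\Delta\log p\rceil=p^{o(1)}$. Fix $0<\delta<c_1/26$. Constants $C$ depend only on $\sigma_0$. Since $F^\circ(b^\circ)\le F^\circ(0)=1$,
$$\|\beta-b^\circ\|\le\|\beta\|\le1,\qquad J(b^\circ)\le1,\qquad b^{\circ T}Lb^\circ\le8 . \tag{S.3}$$

*Step 1: reparametrization.* Let
$$F(b)=\|y-Xb\|/\sqrt n+J(b).$$
By (2.2), every Grace solution minimizes $F$ for $\rho=\lambda/(\sqrt n\|r\|)$ and $\gamma=\mu/(2\sqrt n\|r\|)$. We work on the event $F(0)\le2$, whose probability tends to one. On it, $J(\hat\beta)\le2$.

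Conversely, for any $\rho>0$ and $\gamma\ge0$, there are Grace solutions at which $F$ is arbitrarily close to its minimum. A minimizer of $F$ with nonzero residual is itself a Grace solution. If a minimizer $\bar b$ has zero residual, the Grace solution for $(\lambda,\mu)=(x\rho,2x\gamma)$ satisfies
$$\tfrac12\|r\|^2+xJ(\hat\beta)\le xJ(\bar b),$$
and we let $x\downarrow0$. When $\gamma=0$, these are Lasso solutions.

*Step 2: large $\gamma$ gives no useful fit.* We claim that
$$b^TLb\le2/m^2\quad\Longrightarrow\quad\|b-\beta\|^2\ge\|\beta\|^2-8/\sqrt{\log p}. \tag{S.4}$$
We may assume $\|b\|\le2$. Rescale the weights so that the smallest weight between distinct vertices is $1$. This leaves $L$ unchanged and gives $1\le d_v\le\Delta$.

Every vertex $v$ lies in a connected set of $m$ vertices. One of these, say $u$, has $|b_u|\le2/\sqrt m$. Cauchy–Schwarz along a path within the set gives
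$$|b_v/h_v-b_u/h_u|\le\sqrt{m\,b^TLb}.$$
Thus $\|b\|_\infty\le4\sqrt{\Delta/m}$ and $\beta^Tb\le4\sqrt{q\Delta/m}$, which proves (S.4).

The claim applies to every Grace solution, and every $b(\rho,\gamma)$, with $\gamma>m^2$.

*Step 3: small $\rho$ forces large $\gamma$.* Equation (2.2) reads
$$X^Tr/\|r\|=\sqrt n\,(\rho z+2\gamma L\hat\beta).$$
On the event of Lemma S.2 for $W=X^T$, every solution with $\rho\le(1-\delta)\rho_0$ satisfies
$$p^{\delta/3}\le2\gamma\sqrt n\,\|L\hat\beta\|\le4\sqrt{n\gamma}.$$
Here we used $\|Lb\|^2\le2b^TLb$ and $J(\hat\beta)\le2$. As $n=p^{o(1)}$, such a solution has $\gamma>m^2$ for large $p$.

*Step 4: approximation for one pair.* Fix $\rho\ge(1+2\delta)\rho_0$ and $\gamma\le m^2$. We show that, with probability at least $1-p^{-c}$,
$$F(b)\le F(b^\circ)+17\delta\quad\Longrightarrow\quad\|b-b^\circ\|\le C\sqrt\delta. \tag{S.5}$$
Here $c>0$ does not depend on the pair, and $p$ is large.

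Let $U=\{j:|z_j^\circ|>\delta/2\}$. By (S.2) and (S.3), $\rho\|z^\circ\|\le1+2\sqrt{2\gamma}$. Therefore
$$|U|\le4(1+3m)^2/(\delta\rho_0)^2=p^{o(1)}.$$

On the ball $\|b-\beta\|\le2$, the Hessian of $N$ is at least $\sigma^2N^{-3}I\succeq2c_1I$. Together with (S.2), this gives on that ball
$$\begin{aligned}
F^\circ(b)-F^\circ(b^\circ)&\ge c_1\|b-b^\circ\|^2+\rho(\|b\|_1-b^Tz^\circ)\\
&\ge c_1\|b-b^\circ\|^2+(1+\delta)\rho_0\|b_{U^c}\|_1 .
\end{aligned} \tag{S.6}$$

Write $y-Xb=Ww(b)$, where $W=[X,\varepsilon/\sigma]$ and $w(b)=(\beta-b,\sigma)$. Note that $\|w(0)\|=1$. For $\zeta$ and $\xi$ as in Lemma S.1, consider the inequalities
$$\|\zeta\|\ge(1-\delta)\sqrt n,\qquad|\xi^Tw(0)|\le\delta\sqrt n,$$
$$\max_{j\le p}|\xi_j|\le(1+\delta)\sqrt{2\log p},\qquad\max_{j\in U}|\xi_j|\le\delta\sqrt{2\log p}.$$
Since $n\ge c_0\log p$ and $|U|=p^{o(1)}$, they fail with probability at most a fixed negative power of $p$.

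Let $\mathcal B=\{b:\|b-\beta\|\le2,\ \rho\|b\|_1\le4\}$. When these inequalities hold, every $b\in\mathcal B$ satisfies
$$\begin{aligned}
\frac{\|\zeta\|N(b)+\xi^Tw(b)}{\sqrt n}+J(b)
&\ge F^\circ(b)-(\sqrt5+1+4)\delta-(1+\delta)\rho_0\|b_{U^c}\|_1\\
&>F^\circ(b^\circ)+c_1\|b-b^\circ\|^2-8\delta,
\end{aligned}$$
by (S.6). Apply Lemma S.1 on $w(\mathcal B)$ with $\psi=\sqrt n\,(J-c_1\|b-b^\circ\|^2)$. It transfers this lower bound to $F(b)$, simultaneously for all $b\in\mathcal B$.

Also, $\|y-Xb^\circ\|$ is distributed as $N(b^\circ)\chi_n$, so $F(b^\circ)\le F^\circ(b^\circ)+\delta$ except with probability $e^{-\delta^2n/2}$. Hence, with probability at least $1-p^{-c}$,
$$F(b)-F(b^\circ)\ge c_1\|b-b^\circ\|^2-9\delta\qquad\text{for all }b\in\mathcal B.$$

The sublevel set in (S.5) is convex and contains $b^\circ$. Its points within distance $1$ of $b^\circ$ belong to $\mathcal B$, so they are within $\sqrt{26\delta/c_1}<1$ of $b^\circ$. By convexity the set has no other points. This proves (S.5).

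*Step 5: the lower bound for all solutions.* If $\rho>1/\delta$, then $\|\hat\beta\|\le2\delta$. Together with Steps 2 and 3, this shows that every solution outside the range
$$(1-\delta)\rho_0\le\rho\le1/\delta,\qquad\gamma\le m^2$$
has squared error at least $\|\beta\|^2-4\delta\ge R_G(n)-4\delta$.

Inside the range, round $\rho$ up to $\rho'\in\{(1+2\delta)^i\rho_0:i\ge1\}$, and round $\gamma$ down to $\gamma'\in\{(1+\delta)^i-1:i\ge0\}$. Then $\rho'\le(1+4\delta)\rho$ and $\gamma-\gamma'\le\delta(1+\gamma')$. Only $O((\log p)^2)$ rounded pairs occur, so (S.5) holds for all of them with probability tending to one.

Let $F'$ and $b'=b(\rho',\gamma')$ correspond to the rounded pair. By $J(\hat\beta)\le2$ and (S.3),
$$F'(\hat\beta)\le F(\hat\beta)+8\delta\le F(b')+8\delta\le F'(b')+17\delta .$$
Thus $\|\hat\beta-b'\|\le C\sqrt\delta$, and $\|\hat\beta-\beta\|^2\ge R_G(n)-C\sqrt\delta$.

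*Step 6: the upper bound.* Choose $\rho\ge\rho_0$ and $\gamma$ with $\|b(\rho,\gamma)-\beta\|^2\le R_G(n)+\delta$. If $\gamma>m^2$, then (S.4) shows that the Grace solution $\hat\beta=0$ has squared error at most $R_G(n)+2\delta$.

Otherwise put $\rho'=(1+2\delta)\rho$. By (S.3), $b(\rho,\gamma)$ minimizes the function $F^\circ$ for $(\rho',\gamma)$ to within $2\delta$. By (S.6), it is within $C\sqrt\delta$ of $b(\rho',\gamma)$. By Steps 1 and 4, so is some Grace solution, with probability tending to one. That solution has squared error at most $R_G(n)+C\sqrt\delta$.

Letting $\delta\downarrow0$ proves the assertion for Grace. For the Lasso, $\gamma=\gamma'=0$ throughout, and the restricted infimum is $R_0(n)$ by part (b). ∎

### S.4. Proof of Theorem 3.2

The conditioning argument follows Wainwright (2009). Put $s=\operatorname{sign}(\beta_S)$.

(a) Minimize (2.1) over vectors $b$ supported on $S$. By strict convexity of the squared norm, all minimizers share the same residual $r$ and the same vector $\mu Lb$. Both are functions of $(X_S,\varepsilon)$.

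A Grace solution with the signs of $\beta$ is such a minimizer. Let $g$ attain $q_G(S)$, and form $\tilde g$ with the signs $s$. Multiplying (2.2) by $\tilde g$ and using Lemma 2.1 gives
$$\frac{\lambda}{\|r\|}\le\frac{\|X\tilde g\|}{\|g\|_1}\overset{d}{=}\frac{\chi_n}{\sqrt{q_G(S)}}. \tag{S.7}$$

Success also requires $|X_j^Tr-\mu(Lb)_j|\le\lambda$ for all $j\notin S$. Given $(X_S,\varepsilon)$, these events are independent. Each has probability at most $2\Phi(\lambda/\|r\|)-1$, because a centered interval has the largest normal probability among intervals of its length. Combining this with (S.7) proves (a).

(b) Let $a_k=\|\beta_{A_k}\|$, and let $B$ be the $q\times K$ matrix whose $k$th column is $\beta_{A_k}/a_k$, extended by zero. Its columns form an orthonormal basis of $\ker L_{SS}$.

Put $Z=X_SB$ and $\omega=B^Ts$. Then $Z$ is standard Gaussian and $y=Za+\varepsilon$. By Theorem 2.2(a), $\omega_k^2=q_G(A_k)$ and $\|\omega\|^2=q_G(S)$.

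For a successful solution, (2.2) gives $Z^Tr=\lambda\omega$. Hence
$$\frac{\|r\|^2}{\lambda^2}\ge\omega^T(Z^TZ)^{-1}\omega\overset{d}{=}\frac{q_G(S)}{\chi^2_{n-K+1}},$$
by the usual distribution of an inverse Wishart quadratic form. Using this in place of (S.7) gives the upper bound.

For attainment, let
$$b_\mu=(X_S^TX_S+\mu L_{SS})^{-1}(X_S^Ty-\lambda s).$$
The inverse exists for $\mu>0$, because $Z$ has full column rank. By block inversion it tends to $B(Z^TZ)^{-1}B^T$ as $\mu\to\infty$. Thus $b_\mu\to B\hat a$, and its residual tends to $r_\infty$, where
$$\hat a=a+(Z^TZ)^{-1}(Z^T\varepsilon-\lambda\omega),\qquad 
r_\infty=P_Z^\perp\varepsilon+\lambda Z(Z^TZ)^{-1}\omega .$$
Here $P_Z^\perp$ projects onto the orthogonal complement of the columns of $Z$.

Consider the event
$$\mathcal E_\lambda=\Big\{\hat a>0,\ \max_{j\notin S}|X_j^Tr_\infty|<\lambda\Big\}.$$
There are no edges leaving $S$. So on $\mathcal E_\lambda$, for all large $\mu$, the vector $b_\mu$ extended by zero has the signs of $\beta$ and satisfies (2.2) with $|z_j|<1$ off $S$. The criterion is strictly convex on $\mathbb R^S$, so this is the unique solution. By Fatou's lemma,
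$$\liminf_{\mu\to\infty}P(\text{the solution is unique and has the signs of }\beta)\ge P(\mathcal E_\lambda). \tag{S.8}$$

If $\sigma=0$, then $r_\infty/\lambda$ does not depend on $\lambda$, and $\hat a\to a$ as $\lambda\downarrow0$. Therefore $P(\mathcal E_\lambda)\to\Psi(n-K+1,q_G(S))$. ∎

### S.5. Proof of Theorem 3.3

We use the standard bound $\|n(W^TW)^{-1}-I\|_{\rm op}=O_P(\sqrt{\nu/n})$ for an $n\times\nu$ standard Gaussian matrix with $\nu/n\to0$ [Davidson and Szarek (2001)].

(a) A successful solution has its residual in the span of $X_S$ and $\varepsilon$, which has dimension at most $q+1$. It also satisfies $|X_j^Tr|\le\lambda$ at each of the at least $p/2$ vertices that are neither in $S$ nor adjacent to it.

Condition on $(X_S,\varepsilon)$ and apply Lemma S.2 in that span. For each fixed $\eta>0$, with probability tending to one, every successful solution satisfies
$$\lambda/\|r\|\ge(1-\eta)\sqrt{2\log p}. \tag{S.9}$$

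The inequality in (S.7) also holds for all successful solutions at once, including those of aGrace, since $\tilde g$ is nonrandom. Its right side is at most $\sqrt{(2-\delta/2)\log p}$ with probability tending to one. For small $\eta$ this contradicts (S.9).

(b) Take $\lambda=(1-\eta)n\tau_*$ with $\eta>0$ small and fixed. We have $K\le q_G(S)=o(n)$, $\omega_k\ge1$ and $a_k\ge\tau_*\omega_k$.

Write $n(Z^TZ)^{-1}\omega=\alpha\omega+e$ with $e\perp\omega$. Then $\alpha=1+o_P(1)$ and $\|e\|=O_P(\sqrt{Kq_G(S)/n})$. The law of $e$ is invariant under orthogonal maps fixing $\omega$, so by (A1),
$$\|e\|_\infty=O_P\big(\sqrt{q_G(S)\log(2K)/n}\big)=o_P(1).$$
Conditioning on $Z$ also gives
$$\|(Z^TZ)^{-1}Z^T\varepsilon\|_\infty=O_P\big(\sigma\sqrt{\log(2K)/n}\big)=o_P(\tau_*).$$
Hence $\hat a_k\ge(\eta-o_P(1))\tau_*\omega_k$, uniformly in $k$. Finally,
$$\frac{\|r_\infty\|^2}{\lambda^2}=\frac{1+o_P(1)}n\Big\{q_G(S)+\frac{\sigma^2}{(1-\eta)^2\tau_*^2}\Big\}.$$
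For small $\eta$, this is below $1/\{(2+\delta/2)\log p\}$ with probability tending to one. A union bound over $j\notin S$ gives $P(\mathcal E_\lambda)\to1$. By (S.8), a sufficiently large nonrandom $\mu$ completes the proof.

(c) By (a) and passage to subsequences, we may assume $n\ge q_G(S)\log p$. Then $q=o(n)$. The random error terms below depend on $(X_S,\varepsilon)$ but not on the tuning parameters.

For a successful solution, put $u=X_S^Tr$. Then $B^Tu=\lambda\omega$, and
$$\begin{aligned}
\|r\|^2&=\|P_{X_S}^\perp\varepsilon\|^2+u^T(X_S^TX_S)^{-1}u\\
&\ge(1-o_P(1))\{n\sigma^2+\|u\|^2/n\}.
\end{aligned} \tag{S.10}$$

Let $k$ attain $\tau_*=a_k/\omega_k$, and let $B_k$ be the $k$th column of $B$. Correct signs imply $B_k^T\hat\beta_S>0$. Therefore
$$a_k>B_k^T(\beta_S-\hat\beta_S)=B_k^T(X_S^TX_S)^{-1}(u-X_S^T\varepsilon)\ge\frac{\lambda\omega_k-O_P(\sqrt q)\|r\|}{n},$$
where (S.10) was used to bound $\|u\|$ and $\sigma$.

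By (S.9) and $q=o(\omega_k^2\log p)$, this gives $\lambda\le(1+o_P(1))n\tau_*$. Substituting this and $\|u\|^2\ge\lambda^2q_G(S)$ into (S.10) yields
$$\|r\|^2/\lambda^2\ge(1-o_P(1))\kappa_*/n,$$
which contradicts (S.9) for small $\eta$. ∎

### S.6. Proof of Proposition 4.1

(a) Take $\kappa_q=(\sum\sqrt{d_v})^2/\sum d_v$ and apply Theorem 3.3(a) and (b), both to $G$ and to the graph with no edges. For the star, $\kappa_q=(1+\sqrt{q-1})^2/2\sim q/2$. In the second case each hub has degree asymptotic to $\ell$. Hence $\sum\sqrt{d_v}\sim3q$ and $\sum d_v\sim\ell^2$, so $\kappa_q\sim q^{2/3}/c_*$.

(b) Place a tree of bounded degree on the other $p-q$ vertices. Join one hub to a vertex $j$ of this tree, so that $d_j=4$.

Let $\theta=1/2$ for the star and $\theta=1$ in the second case. Define $b_v=\theta$ at the leaves of $H(q,\ell)$, $b_v=2\theta h_v$ at its hubs, and $b_v=0$ elsewhere. Then $(Lb)_j=-\theta$.

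Choose $z\in\partial\|b\|_1$ equal to $1$ on $H(q,\ell)$, to $\theta$ at $j$, and to $0$ elsewhere. The vector $u=z+Lb$ vanishes outside $H(q,\ell)$ and equals $1-\theta$ at the leaves. At a hub $v$ with $l_v$ leaves,
$$u_v=1+\frac{\theta\,(l_v+2\cdot1\{v\sim j\})}{\sqrt{d_v}}.$$
For the star, $\|u\|^2\sim q/2$. In the second case $l_v\sim\sqrt\ell/2$, so $\|u\|^2\sim9\ell/4\sim q^{2/3}/c_*$. Put $\kappa_q'=1+\|u\|^2$.

Choose $\sigma>0$ with $\sigma^2\|u\|^2=q/8$, and set $\beta=b+\sigma u$. Then (S.2) holds at $b$ with $\rho=(\kappa_q')^{-1/2}\ge\rho_0$ and $\gamma=\rho/2$. Hence $R_G(n)\le q/8$.

At sample size $2q\log p$, equation (3.1) gives $M(\tau)<q\tau^2$. Thus $\tau>\min_{v\in S}\beta_v\ge1/2$, and $R_0(2q\log p)\ge q/4$.

Rescaling $(\beta,\sigma)$ to satisfy (A2) multiplies both errors by the same constant, which does not depend on $p$. ∎
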